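# A Size–Accuracy Tradeoff for Convex Neural Nets that Match Dots in Clutter

Claude

*Autonomous unpublished manuscript*

## Abstract

We prove a tradeoff between size and accuracy for convex optimizing nets that match $M$ model dots in the unit square to $N\ge 2M$ picture dots. The nets consist of convex modules of bounded dimension joined by arbitrary linear constraints. Each correspondence must have a state, independent of the picture, whose energy is its squared-distance cost. Suppose the minimum energy is within $\varepsilon M$ of the best cost for every picture in a bounded field. Up to factors polylogarithmic in $N$, the net then needs $N\varepsilon^{-1/2}$ modules if the model is spread evenly over parallel strips of width $\sqrt\varepsilon$. It needs $N\varepsilon^{-3/4}$ modules if the model is spread evenly over squares of that side. The first bound is attained for models drawn on a bounded number of line segments. For special models we obtain similar bounds without clutter, for nets with linear input that approximate only the optimal value.

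## 1 INTRODUCTION

We ask how far approximation can reduce the size of a neural net for visual matching, if its objective function is to remain convex. In (Mjolsness, 1990) such nets are derived from probabilistic grammars. They use about $NM$ neurons to match $M$ model dots to $N$ picture dots. Section 2.5 of that paper suggests that more elaborate architectures and approximations might reduce one of the two factors to a logarithm. Its Section 4.4.4 observes that a smaller net may have more local minima. Convex nets have no spurious minima, so they are the natural place to test the suggestion.

For dots on a line, with no clutter, the suggestion is correct. Sorting networks give an exact linear program of size $O(N\log N)$ (Goemans, 2015; Lim and Wright, 2014). With clutter the situation is different. Let $n$ be the ratio of the model's width to the jitter, and allow an error of $O(\log N)$ in the log-likelihood *for every model dot*. We consider convex nets, with modules of bounded dimension, that give each correspondence a fixed state with the correct energy and that meet this tolerance on all pictures in the field. Up to polylogarithmic factors, their least size obeys these bounds:

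| Model | Necessary | Sufficient |
|---|---|---|
| boundedly many segments, with dots spread evenly over $n$ strips | $Nn$ | $Nn$ |
| dots spread evenly over an $n\times n$ grid | $Nn^{3/2}$ | $Nn^2$ |

So the cost per dot cannot be polylogarithmic when the resolution is a power of $N$.

The setting is that of extended formulations (Yannakakis, 1991; Gouveia et al., 2013). Lower bounds that survive approximation are known for hard combinatorial problems (Braun et al., 2015; Chan et al., 2016) and for nonbipartite matching (Sinha, 2018). Obstructions to exact formulations by small convex pieces are studied in (Saunderson, 2019). We know of no earlier superlinear bound for geometric matching with an error proportional to the number of dots. The difficulty is that this error can far exceed the contribution of any one dot, whereas the bound must charge every dot separately.

Section 2 gives the grammar, the class of nets and the upper bounds. Section 3 proves the lower bound. Section 4 applies it to Bayesian inference and to a grammar without clutter, and Section 5 discusses its limits.

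## 2 EXAMPLE: A DOT GRAMMAR WITH CLUTTER

### 2.1 The Grammar

A *model* consists of dots $u_1,\dots,u_M\in[0,1]^2$. A *picture* $X$ consists of dots $x_1,\dots,x_N$, and we consider pictures lying in the *field* $[-1,2]^2$. We take the random-dot grammar of (Mjolsness, 1990), with the model and its position known, and add clutter:

| Rule | Effect |
|---|---|
| jitter | each $u_m$ produces a dot displaced by Gaussian noise of covariance $\sigma^2I$ |
| clutter | $N-M$ further dots are placed uniformly in the field |
| scramble | all $N$ dots are relabelled by a uniform permutation |

A *correspondence* is an injection $\pi:\{1,\dots,M\}\to\{1,\dots,N\}$. Write

$$H_X(\pi)=\sum_m|x_{\pi(m)}-u_m|^2,\qquad H_X^*=\min_\pi H_X(\pi).$$

The likelihood of $X$ is a constant multiple of $e^{-\Phi(X)/2\sigma^2}=\sum_\pi e^{-H_X(\pi)/2\sigma^2}$. There are at most $N^M$ terms, so

$$H_X^*-2\sigma^2M\log N\le\Phi(X)\le H_X^*.\tag{1}$$

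### 2.2 Convex Nets

A *convex net* with $K$ *modules* of dimension $d\ge1$ has state space

$$\Omega=\mathcal L\cap(C_1\times\dots\times C_K),$$

where each $C_j\subseteq\mathbb R^d$ is convex and $\mathcal L$ is an affine subspace. Each picture determines an affine objective $E_X$. Its coefficients may depend on $X$ in any way, and there is no charge for the wiring $\mathcal L$.

The net is *faithful* if every correspondence $\pi$ has a state $v^\pi\in\Omega$ with $E_X(v^\pi)=H_X(\pi)$ for all $X$. Its *error* is

$$\sup_X\big(H_X^*-\inf_\Omega E_X\big).$$

When the modules are half-lines, this is the notion of linear relaxation used in (Chan et al., 2016).

A neuron with any convex potential is a module of dimension two, namely the epigraph of the potential. So is a squared linear penalty. In particular, consider the mean field objective

$$\sum_{i,m}V_{im}|x_i-u_m|^2+2\sigma^2\sum_{i,m}V_{im}\log V_{im},$$

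subject to $V\ge0$, $\sum_iV_{im}=1$ and $\sum_mV_{im}\le1$. This is a faithful convex net with $O(NM)$ modules and error at most $2\sigma^2M\log N$.

### 2.3 Approximate Nets with Fewer Match Variables

Fix an integer $n\ge1$ and $D\in\{1,2\}$. Partition the unit square into $n^D$ *cells*: vertical strips of width $1/n$ if $D=1$, and squares of side $1/n$ if $D=2$. The next construction uses the interpolation idea of (Madansky, 1959).

**Proposition 1.** *(a) A model lying on $k$ segments has a faithful net with $O(kNn)$ half-line modules and error at most $12M/n^2$. (b) A model with at most $G$ dots in each square cell has one with $O(Nn^2)$ half-line modules and error at most $36G$.*

**Proof:** Write each model dot as a convex combination $u_m=\sum_w\lambda_{mw}w$ of nodes $w$. Use variables $V_{iw}\ge0$ with $\sum_wV_{iw}\le1$ and $\sum_iV_{iw}=\sum_m\lambda_{mw}$, and put

$$E_X=\sum_{i,w}V_{iw}\big(|x_i|^2-2x_i\cdot w\big)+\sum_m|u_m|^2 .$$

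The states $V_{\pi(m),w}=\lambda_{mw}$, with other entries zero, make the net faithful.

Duality for the assignment problem gives prices $p_i\ge0$ such that

$$H_X^*=\sum_m\big(|u_m|^2+\psi(u_m)\big)-\sum_ip_i,\qquad \psi(u)=\min_i\big(|x_i|^2-2x_i\cdot u+p_i\big).$$

The coefficient of $V_{iw}$ is at least $\psi(w)-p_i$. Hence the error is at most the sum over $m$ of the losses $\psi(u_m)-\sum_w\lambda_{mw}\psi(w)$. The function $\psi$ is concave and 6-Lipschitz, so its slope along any line drops by at most 12 in total.

(a) Divide a segment carrying $M'$ dots into $O(n)$ intervals, each of length at most $1/n$ and with at most $M'/n$ interior dots. Use their endpoints as nodes. An interior dot loses at most $1/n$ times the drop in slope across its interval. The segment therefore loses at most $12M'/n^2$.

(b) Use the cell corners as nodes. Subtracting a supporting affine function at the center of a cell shows that each of its dots loses at most $4\psi(\text{center})-\sum_{\text{corners }w}\psi(w)$. This is a sum of two diagonal second differences. Along one diagonal of the grid these total at most $9/n$, and there are fewer than $4n$ diagonals. QED

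## 3 THE COST OF A CONVEX NET

### 3.1 Three Lemmas

The first lemma is a form of the factorization theorem (Yannakakis, 1991; Gouveia et al., 2013).

**Lemma 1.** *A faithful net with finite error gives a decomposition*

$$H_X(\pi)-\inf_\Omega E_X=\sum_{j=1}^Kk_j(\pi,X),$$

*where each matrix $k_j$ is nonnegative and has rank at most $d+1$.*

**Proof:** Replace each $C_j$ by the projection of $\Omega$ on that module. This does not change $\Omega$, and now $\mathcal L$ meets the relative interior of the product. Lagrange multipliers therefore exist (Rockafellar, 1970, Theorems 6.6 and 28.2). That is, some affine function $\sum_jL_{j,X}(v_j)$ agrees with $E_X$ on $\mathcal L$ and has infimum $\inf_\Omega E_X$ on the whole product. Take $k_j(\pi,X)=L_{j,X}(v_j^\pi)-\inf_{C_j}L_{j,X}$. QED

The second is the level-one inequality (Talagrand, 1996), applied to a space of functions. The idea of treating the terms of a factorization as functions of few influential coordinates comes from (Chan et al., 2016).

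**Lemma 2.** *Let $\mathcal V$ be a space of dimension at most $r$ of real functions of independent uniform signs $y_i$. Put $\|f\|=\mathbb E|f|+N^{-6}\max|f|$. There is a basis $(f_l)$ in which every $f\in\mathcal V$ has coefficients at most $\|f\|$ in absolute value, and for which the weights $w(i)=\sum_l|\mathbb Ef_ly_i|$ satisfy*

$$\sum_iw(i)^2\le C_0r^2\log N .$$

*Here $C_0$ is absolute. In particular $|\mathbb Efy_i|\le w(i)\|f\|$.*

**Proof:** Choose a basis of unit vectors with maximal determinant. Cramer's rule bounds the coefficients. Let $Y=\sum_i\gamma_iy_i$ with $\sum\gamma_i^2=1$, and let $t=2\sqrt{6\log N}$. The Cauchy–Schwarz and Hoeffding inequalities give

$$|\mathbb Ef_lY|\le t+N^6\Pr(|Y|>t)^{1/2}\le t+\sqrt2 .$$

So each vector $(\mathbb Ef_ly_i)_i$ has length at most $t+\sqrt2$. Sum over $l$. QED

The third uses the elliptical potential argument (see Abbasi-Yadkori et al., 2011). It plays the role that rank bounds on fooling sets play in exact problems (Dietzfelbinger et al., 1996).

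**Lemma 3.** *Let $G$ be an $s\times s$ matrix of rank at most $r$, with $s,r\le N^6$ and entries in $[0,N^6]$. Suppose that $G_{aa}\ge N^{-6}$ and $\sum_{b<a}G_{ab}\le\Lambda G_{aa}$ for all $a$, where $\Lambda\ge1$. Then $s=O(\Lambda^2r\log N)$.*

**Proof:** Choose a basis of rows with maximal volume. It gives $G_{ab}=v_a\cdot w_b$ in dimension at most $r$, with $|v_a|^2\le r$ and $|w_b|^2\le rN^{12}$. Put

$$\Sigma_a=\frac{N^{-12}}rI+\sum_{b<a}w_bw_b^{\mathsf T}.$$

Then $v_a^{\mathsf T}\Sigma_av_a\le2\Lambda^2G_{aa}^2$. By Cauchy–Schwarz,

$$\frac{\det\Sigma_{a+1}}{\det\Sigma_a}=1+w_a^{\mathsf T}\Sigma_a^{-1}w_a\ge1+\frac1{2\Lambda^2}.$$

But $\det\Sigma_{s+1}/\det\Sigma_1\le N^{O(r)}$. QED

### 3.2 The Lower Bound

**Theorem 1.** *Let $D\in\{1,2\}$ and $N\ge2M$, and suppose each of the $n^D$ cells contains at least $g\ge1$ model dots. Let $\tau\ge1$. A faithful convex net with $K$ modules of dimension $d$ and error at most $\tau gn^{D-2}$ satisfies*

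$$K\ \ge\ \frac{N\,n^{(D+1)/2}}{(C\tau d\log N)^{C}},$$

*where $C$ is an absolute constant.*

**Notes.** (1) Call a model *evenly spread* if every cell contains between two fixed positive multiples of $M/n^D$ dots. Error $\varepsilon M$ then corresponds to $n\approx\varepsilon^{-1/2}$ and bounded $\tau$. (2) The exponents are unchanged for modules of dimension $N^{o(1)}$, up to a factor $N^{o(1)}$ in the bound. (3) The proof moves many dots across a straight decision boundary at once. Almost every such move must be registered by a module sensitive to that particular dot, and one module can do this for few dots and few boundaries.

**Proof of Theorem 1:** Write $\tilde O(x)$ for a quantity at most $x\,(C\tau d\log N)^C$, for some absolute $C$. Set

$$r=d+2,\qquad A=C_0r^2\log N,\qquad \theta=\frac1{C_1\tau\sqrt{A\log N}},\qquad h=\frac A{\theta^2},$$

where $C_1$ is a large absolute constant. Put $N'=N-M$, so that $gn^D\le M\le N'$ and $N'\ge N/2$.

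**Step 1.** We first dispose of small $n$. Fix the first $M$ picture dots, and let each other dot take one of two positions at different distances from $u_1$. Start from the identity correspondence and rematch $u_1$ to a dot $i>M$. The change in cost is a nonconstant function of $x_i$ alone. These $N'$ functions are linearly independent, so Lemma 1 gives $Kr\ge N'$.

This proves the theorem if $n<h$. Assume from now on that $n\ge h$. Then $n$ and $N$ are large, and $\tau,r\le N$. We may also assume $K\le N^3$.

**Step 2.** Here we choose the pictures. Let $(\xi,\zeta)$ be coordinates in units of $1/n$. The cells form $n^{D-1}$ horizontal rows. Take $\lfloor n/3\rfloor$ disjoint *places* in each row, each made of three consecutive cells. Their number is $Q\ge n^D/4$. In each place choose $g$ disjoint *seats*. A seat is a pair of model dots, $u^-$ in the left cell and $u^+$ in the right cell.

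If $D=1$, put $R=1$ and allow only the slope $0$. If $D=2$, put $R=\lfloor\sqrt n\rfloor$ and allow the slopes $\frac1{2R},\frac2{2R},\dots,\frac12$. A *cut* $c$ is a function

$$\ell_c=\xi-s\zeta-t$$

with an allowed slope $s$ and an integer offset $t$. Write $\ell_c(p)$ for its value at the center of a place $p$. Say that $c$ *meets* $p$ if $|\ell_c(p)|\le2$, and keep only cuts that meet some place. The following facts are immediate.

- There are at most $3nR$ cuts.
- Each place meets four or five cuts of each slope, and each cut meets at most two places per row.
- Every seat has $\ell_c(u^+)-\ell_c(u^-)\ge\frac12$.
- If $c$ meets $p$, then $|\ell_c|\le4$ throughout $p$. Otherwise $\ell_c$ has constant sign on $p$.

For each cut choose a zero $x^0$ of $\ell_c$ within distance $2/n$ of the square. In the original units, the points $x^\pm=x^0\pm\frac12(1,-s)$ lie in the field and satisfy

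$$|u-x^-|^2-|u-x^+|^2=\tfrac2n\,\ell_c(u).$$

A picture dot at $x^\pm$ is said to have *color* $\pm$. The picture $X(c,y)$ has $N'$ *free* dots, with colors $y\in\{\pm1\}^{N'}$. It also has one *reserve* dot for each $u_m$, with color $\operatorname{sign}\ell_c(u_m)$, zero counting as positive. Matching every model dot to its reserve is optimal.

Apply Lemma 1, multiply each matrix by $n/2$, and add $N^{-3}$ to all entries. We obtain matrices of rank at most $r$, with entries in $[N^{-3},N^3]$, such that

$$\sum_jk_j(\pi;c,y)=e(c,y)+\sum_{m\text{ mismatched}}|\ell_c(u_m)|,\qquad 0\le e\le2\tau gn^{D-1}.\tag{2}$$

Here $m$ is mismatched if its partner and its reserve have different colors. Any function with values in $[N^{-3},N^3]$ satisfies $\|f\|\le2\mathbb Ef$.

**Step 3.** Next we choose the correspondences. A *plan* $\rho$ sends each free dot to a place or to $\varnothing$. Choose its values independently, giving each place probability $q=g/4N'$. The probability of $\varnothing$ is at least $3/4$.

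If a place receives at most $g$ dots, give them distinct seats in order of their indices. Otherwise seat none of them. By Markov's inequality, a dot sent to a given place is seated with probability at least $3/4$. For $z\in\{\pm1\}^{N'}$, the correspondence $\pi(\rho,z)$ matches each seated dot $i$ to the member $u^{z_i}$ of its seat. All other model dots use their reserves.

For a plan $\rho$ and a cut $c$, define a law $\nu_{\rho,c}$ for $y$. If $\rho(i)$ is a place not met by $c$, fix $y_i=\operatorname{sign}\ell_c(\rho(i))$. Call the other free dots *loose*, and give them independent uniform colors. With $z$ uniform and independent of $y$, put

$$\mu_{j,c}=\mathbb E\,k_j(\pi(\rho,z);c,y),\qquad \hat k_{j,c}(i)=\mathbb E\big[k_j(\pi(\rho,z);c,y)\,z_iy_i\big].$$

A *test* is a pair $(i,c)$ with $i$ seated at a place met by $c$. Let $T=gQR$. There are at most $5T$ tests, and their expected number is at least $3T/4$.

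For a test, the only part of (2) that depends on $z_i$ is $\frac12\big(|\ell_c(u^{z_i})|-y_i\ell_c(u^{z_i})\big)$. Its correlation with $z_iy_i$ is $-\frac14(\ell_c(u^+)-\ell_c(u^-))$. Hence

$$\sum_j|\hat k_{j,c}(i)|\ge\tfrac18\quad\text{for every test.}\tag{3}$$

For each cut at most $2gn^{D-1}$ dots are mismatched, each at a cost of at most 4. So, for every plan,

$$\sum_{j,c}\mu_{j,c}\le3nR\cdot10\tau gn^{D-1}\le120\,\tau T.\tag{4}$$

**Step 4.** We now find the dots to which a module is sensitive. Fix $j$ and drop it from the notation.

Apply Lemma 2 to the span of the functions $z\mapsto k(\pi(\rho,z);c,y)$, over all $c$ and $y$. Call the weights $\alpha(i)$. For each $c$, apply it also to the span of the functions $y\mapsto k(\pi;c,y)$, over all $\pi$, on the support of $\nu_{\rho,c}$. Call these weights $\beta_c(i)$, and choose them to depend on $\rho$ only through $\nu_{\rho,c}$. Each family has sum of squares at most $A$.

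Expand $k=\sum_lf_l(z)\phi_l(y)$ in the first basis. Each $\phi_l$ is a linear combination of rows of $k$, so it lies in the second space. Also $|\phi_l(y)|\le2\mathbb E_zk$, whence $\|\phi_l\|\le4\mu_c$. Thus, for loose $i$,

$$|\hat k_c(i)|\le4\,\alpha(i)\,\beta_c(i)\,\mu_c.\tag{5}$$

Call a loose dot *heavy* for $c$ if $\beta_c(i)>\theta$, and *light* otherwise. Each cut has at most $h$ heavy dots.

Condition on $\nu_{\rho,c}$. The loose dots are then sent independently to places met by $c$, each with probability at most $\frac43\cdot2n^{D-1}q\le1/n$. Let $Y$ be the sum of $\beta_c(i)^2/\theta^2$ over the light dots sent there. Its terms are at most 1, so $\mathbb Ee^Y\le e^{2h/n}\le e^2$. A union bound over modules and cuts shows that, with probability at least $19/20$,

$$\sum_{i\text{ light},\ (i,c)\text{ a test}}\beta_c(i)^2\le12\,\theta^2\log N\quad\text{for all }j,c.\tag{6}$$

**Step 5.** Here we define the tests that a module *serves*, and show that many tests must be served. Let $F=\sum_c\mu_c$, and let $F_s$ be the part of this sum with slope $s$. Put $\Lambda=25Ah^2\theta^{-1}\log N$.

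At most $Ah^2$ dots have $\alpha(i)>1/h$. For each such dot $i$ that is seated, take the cuts that meet its place and for which it is heavy. Then proceed as follows.

1. Discard each cut with $\mu_c<F_s/\Lambda$, where $s$ is its slope.
2. Divide the rest into *groups* $S$ according to the dyadic range $\lambda\le\mu_c<2\lambda$. There are at most $10\log N$ groups.
3. Discard each group with $|S|\lambda<F/\Lambda$.

The module serves $(i,c)$ if $c$ lies in a surviving group.

Suppose (6) holds. We sum $|\hat k_c(i)|$ over the tests that this module does not serve.

- Tests with a light dot contribute at most $4\theta\sqrt{12A\log N}\,F$, by (5), (6) and Cauchy–Schwarz.
- Tests with a heavy dot and $\alpha(i)\le1/h$ contribute at most $4\theta F$, since the heavy weights of a cut sum to at most $A/\theta$.
- Discarded tests contribute at most $Ah^2(5+20\log N)F/\Lambda\le\theta F$, since $|\hat k_c(i)|\le\mu_c$.

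Sum over modules and use (4). For large $C_1$ the total is at most $T/32$. By (3), at most $T/4$ tests are served by no module. Plans violating (6) contribute at most $T/4$ to the expected number of tests. Therefore

$$\mathbb E\,\#\{\text{tests served by some module}\}\ge T/4.\tag{7}$$

**Step 6.** It remains to limit what one module can serve. Fix a module and any plan $\rho$. If $\rho(i)=\varnothing$, let $\rho^{i,p}$ be the plan obtained by sending $i$ to $p$. Steps 7 and 8 will prove

$$\#\{(i,p,c):\rho(i)=\varnothing,\ \text{the module serves }(i,c)\text{ in }\rho^{i,p}\}=\tilde O(n^{D-1}).\tag{8}$$

Write $k=a(\pi)\cdot b(c,y)$ with vectors in $\mathbb R^r$. Let $a_{i,p}=\mathbb E_z\,a(\pi(\rho^{i,p},z))$. Let $b_c$ be the mean of $b(c,y)$ under $\nu_{\rho,c}$, and let $b_c^{i,\pm}$ be its conditional means given $y_i=\pm1$. All products of these $a$'s and $b$'s lie in $[N^{-3},N^3]$. In the plan $\rho^{i,p}$,

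$$\mu_c=\begin{cases}a_{i,p}\cdot b_c&\text{if }c\text{ meets }p,\\ a_{i,p}\cdot b_c^{\,i,\ \operatorname{sign}\ell_c(p)}&\text{otherwise.}\end{cases}\tag{9}$$

Write $F(i,p)$ for the sum of these numbers. If $c$ meets $p$, the two plans give the same law for $y$, and so the same heavy dots. From now on "heavy" and "light" refer to $\rho$.

We need two observations. First, if $i$ is light for $c$, Lemma 2 gives $|a_{i,p}\cdot(b_c^{i,\pm}-b_c)|\le2\theta\,a_{i,p}\cdot b_c$. As $\theta\le\frac14$, it follows that

$$\sum_{c:\ i\text{ light for }c}a_{i,p}\cdot b_c\le2F(i,p).\tag{10}$$

Second, $b_c$ is the average of $b_c^{i,+}$ and $b_c^{i,-}$. So each cut in a surviving group at $(i,p)$ can be given a *polarity* $\omega\in\{\pm\}$ with $a_{i,p}\cdot b_c^{i,\omega}\ge\mu_c$.

**Step 7.** We show that only $\tilde O(1)$ dots occur in (8). Fix a power of two $W$. Consider the dots $i$ having a surviving group with size in $[W,2W)$. For each, choose one such group $S_i$, with its place $p_i$ and level $\lambda_i$. Choose $c_i\in S_i$ uniformly at random, and put

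$$G_{ii'}=a_{i,p_i}\cdot b_{c_{i'}}.$$

Then $G_{ii}\ge\lambda_i$. A cut belongs to at most $h$ of the chosen groups, so (10) gives

$$\mathbb E\sum_{i':\ i\text{ light for }c_{i'}}G_{ii'}\le\frac hW\cdot2F(i,p_i)\le4h\Lambda\lambda_i .$$

For some choice of the $c_i$, this sum is at most $8h\Lambda\lambda_i$ for at least half of the dots. Keep those dots.

Join two kept dots if either is heavy for the other's chosen cut. The graph has average degree at most $2h$, so some independent set contains at least a fraction $1/(2h+1)$ of its vertices. On that set $G$ satisfies Lemma 3 with parameter $8h\Lambda$. The set therefore has size $\tilde O(1)$. Summing over $O(\log N)$ values of $W$ finishes the step.

**Step 8.** Now fix $i$. We apply Lemma 3 three more times.

*(a) In each row, $\tilde O(1)$ places have a surviving group.*

Choose one group at each such place $p$. Let $S'_p$ be a subset containing at least half of it, all of one polarity. Keeping at least a quarter of the places, we may assume that the polarity $\omega$ is common to all and that no two places are adjacent. A cut meeting one of them then meets no other, so the $S'_p$ are disjoint.

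Order the places from left to right if $\omega=+$, and oppositely otherwise. Every cut in $S'_p$ has sign $\omega$ at all later places. Put

$$G_{pp'}=a_{i,p}\cdot\sum_{c\in S'_{p'}}b_c^{i,\omega}.\tag{11}$$

By (9) and the survival of the group, $\sum_{p'<p}G_{pp'}\le F(i,p)\le2\Lambda G_{pp}$. Lemma 3 proves (a).

*(b) For each slope $s$, $\tilde O(1)$ cuts belong to surviving groups.*

For each such cut $c$, choose a place $p(c)$ where it survives. Keeping at least a tenth of the cuts, assume that they have the same polarity $\omega$ and offsets congruent modulo 5. Order them by increasing offset if $\omega=+$, and oppositely otherwise. Every cut before $c$ misses $p(c)$ and has sign $\omega$ there.

Put $G_{cc'}=a_{i,p(c)}\cdot b_{c'}^{i,\omega}$. In the plan $\rho^{i,p(c)}$ we have

$$\sum_{c'<c}G_{cc'}\le F_s\le\Lambda\mu_c\le\Lambda G_{cc}.$$

Lemma 3 proves (b).

*(c) A fixed cut $c$ belongs to a surviving group of size at least 10 at only $\tilde O(R)$ places.*

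Let $s$ be its slope. At least half of such a group has slope different from $s$. So a sub-collection $S'_p$, containing at least an eighth of the group, has one polarity and slopes all on one side of $s$. Keep at least a fraction $1/160R$ of the places, so that the polarity $\omega$ and the side are common to all, and the rows are at least $20R$ apart.

For distinct kept places $p,p'$ and a cut $c'\in S'_p$ of slope $s'$,

$$\ell_{c'}(p')=\big[\ell_{c'}(p)+\ell_c(p')-\ell_c(p)\big]-(s'-s)(\zeta_{p'}-\zeta_p).$$

The bracket is at most 6 in absolute value, and the last term is at least 10. Thus $c'$ misses $p'$, and its sign there is determined by which place is higher. The sets $S'_p$ are therefore disjoint. In one of the two vertical orders, their cuts have sign $\omega$ at all later places. The matrix (11) now satisfies Lemma 3 with parameter $8\Lambda$, which proves (c).

By (a), groups of size less than 10 account for $\tilde O(n^{D-1})$ pairs $(p,c)$. Larger groups occur only if $D=2$. By (b) and (c), they account for $\tilde O(R^2)=\tilde O(n)$ pairs. Together with Step 7, this proves (8).

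**Step 9.** Finally we average over plans. If $\rho(i)=\varnothing$, then $\Pr(\rho^{i,p})\le\frac43q\Pr(\rho)$. So (8) shows that one module serves $\tilde O(qn^{D-1})$ tests in expectation. By (7),

$$\tilde O(K)\ge\frac T{qn^{D-1}}=\frac{4N'QR}{n^{D-1}}\ge N'nR .$$

Since $N'\ge N/2$ and $R\ge\frac12n^{(D-1)/2}$, the theorem follows. QED

## 4 MORE PROBLEMS AND GRAMMARS

### 4.1 Bayesian Inference

**Corollary 1.** *Let $\sigma\le1$, $n=\lceil1/\sigma\rceil$ and $N\ge2M$, and let the model be evenly spread over the $n^D$ cells. Consider faithful convex nets, with modules of bounded dimension, such that*

$$\frac{|\inf_\Omega E_X-\Phi(X)|}{2\sigma^2}=O(M\log N)\quad\text{for all pictures in the field.}$$

*Every such net has at least $Nn^{(D+1)/2}/(\log N)^{O(1)}$ modules. There are such nets with $O(Nn^2)$ modules if $D=2$, and with $O(Nn)$ modules if the model lies on boundedly many segments.*

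**Proof:** By (1), the condition is equivalent to error $O(Mn^{-2}\log N)$. Apply Theorem 1 with $\tau=O(\log N)$, and Proposition 1. QED

For example, $M$ independent uniform dots are evenly spread with high probability when $n^2$ is a small multiple of $M/\log M$. Let the jitter be $M^{-1/2}$, the order of the spacing between dots. Theorem 1 then requires $NM^{3/4}/(\log N)^{O(1)}$ modules at this tolerance.

### 4.2 A Grammar without Clutter

Clutter can be exchanged for one extra coordinate. For the resulting models, faithfulness can be replaced by the assumption that the picture enters linearly. A net has *linear input* if it computes

$$f(X)=\sup_{v\in\Omega}\big(X\cdot Z(v)-E_0(v)\big),$$

where $Z$ and $E_0$ are affine. Without clutter, the best correspondence to a model $(\tilde u_m)_{m\le N}$ attains

$$J(X)=\max_\pi\sum_mx_{\pi(m)}\cdot\tilde u_m .$$

**Corollary 2.** *Let $D\in\{1,2\}$ and $N^{-2/D}\le\varepsilon\le\frac14$. There is a model of $N$ distinct dots in $[0,1]^{D+1}$ with the following property. If a convex net with linear input has $|f-J|\le\varepsilon N$ whenever all picture coordinates lie in $[-4,4]$, then*

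$$K+N\ge N\varepsilon^{-(D+1)/4}\big/(Cd\log N)^C .$$

**Proof:** Put $n=\lfloor\varepsilon^{-1/2}/2\rfloor$, $g=\lfloor N/2n^D\rfloor$ and $M=gn^D\ge N/4$. Take $g$ dots $u_m$ in each cell, lying on the horizontal axis if $D=1$. Regard them as points of $\mathbb R^D$. Form the dots $\tilde u_m=(u_m,1)$ and add $N-M$ copies of the origin. Moving coordinates by at most $\varepsilon$ makes the dots distinct and changes $J$ by $O(\varepsilon N)$. So it suffices to treat the unmoved model, with tolerance $\Delta=O(\varepsilon N)$.

Let $Z^\pi$ list the model dots in the order given by $\pi$. For every allowed $X$ we have $f(X)-X\cdot Z^\pi\ge-\Delta$. Minimum and supremum may be exchanged for a bi-affine function on a compact convex set and a convex set (Sion, 1958). Hence some state $v^\pi$ satisfies

$$4\|Z(v^\pi)-Z^\pi\|_1+E_0(v^\pi)\le2\Delta .$$

Add a variable $Z'$ and the constraint $4\|Z(v)-Z'\|_1+E_0(v)\le2\Delta$. This takes $O(N)$ modules of dimension one. Every $Z^\pi$ is feasible, and every feasible $Z'$ has $X\cdot Z'\le J(X)+3\Delta$.

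Given a picture for the grammar of Section 2, form $\tilde x_i$ from the first $D$ coordinates of $x_i$ and the extra coordinate $-|x_i|^2/2$. The objective $\sum_m|u_m|^2-2\tilde X\cdot Z'$ makes the enlarged net faithful for that grammar. Its error is at most $6\Delta=O(gn^{D-2})$. Apply Theorem 1. QED

This also covers feedforward input-convex ReLU networks. Their values are given by linear programs with two inequalities per unit (see Hertrich and Loho, 2024), and the dual programs are nets with linear input.

## 5 DISCUSSION

For evenly spread line drawings in clutter, the cost of a faithful convex net is now known up to logarithmic factors. It is one neuron for each picture dot and each resolvable position along the drawing. Sharing neurons between dots, choosing other convex potentials and adding linear wiring cannot improve the exponent.

For models that fill the square, the exponent of $n$ lies between $3/2$ and $2$, and we have not closed this gap. The value $3/2$ has a geometric source, familiar from cap coverings of convex bodies (Bárány and Larman, 1988). A module that records whether one dot lies in a disc is useful for every boundary tangent to the disc, but only along about $\sqrt n$ cells of each. Without clutter our bound applies to special models, and its extension to evenly spread planar models remains open.

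The results concern convex nets with small modules and a guarantee over all pictures. The pictures in the proof consist of two tight clusters, and are not typical outputs of the grammar. Theorem 1 also requires the state of a correspondence to be independent of the picture. At polynomially fine resolution, a net of the logarithmic cost proposed in (Mjolsness, 1990) must give up at least one of these conditions.

## References

Abbasi-Yadkori, Y., Pál, D., and Szepesvári, C. (2011). Improved algorithms for linear stochastic bandits. In *Advances in Neural Information Processing Systems 24*.

Bárány, I. and Larman, D. G. (1988). Convex bodies, economic cap coverings, random polytopes. *Mathematika*, 35:274–291.

Braun, G., Fiorini, S., Pokutta, S., and Steurer, D. (2015). Approximation limits of linear programs (beyond hierarchies). *Mathematics of Operations Research*, 40:756–772.

Chan, S. O., Lee, J. R., Raghavendra, P., and Steurer, D. (2016). Approximate constraint satisfaction requires large LP relaxations. *Journal of the ACM*, 63(4).

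Dietzfelbinger, M., Hromkovič, J., and Schnitger, G. (1996). A comparison of two lower-bound methods for communication complexity. *Theoretical Computer Science*, 168:39–51.

Goemans, M. X. (2015). Smallest compact formulation for the permutahedron. *Mathematical Programming*, 153:5–11.

Gouveia, J., Parrilo, P. A., and Thomas, R. R. (2013). Lifts of convex sets and cone factorizations. *Mathematics of Operations Research*, 38:248–264.

Hertrich, C. and Loho, G. (2024). Neural networks and (virtual) extended formulations. arXiv:2411.03006.

Lim, C. H. and Wright, S. J. (2014). Sorting network relaxations for vector permutation problems. arXiv:1407.6609.

Madansky, A. (1959). Bounds on the expectation of a convex function of a multivariate random variable. *Annals of Mathematical Statistics*, 30:743–746.

Mjolsness, E. (1990). Bayesian inference on visual grammars by neural nets that optimize. Technical Report YALEU-DCS-TR-854, Yale University.

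Rockafellar, R. T. (1970). *Convex Analysis*. Princeton University Press.

Saunderson, J. (2019). Limitations on the expressive power of convex cones without long chains of faces. arXiv:1902.06401.

Sinha, M. (2018). Lower bounds for approximating the matching polytope. In *ACM–SIAM Symposium on Discrete Algorithms*.

Sion, M. (1958). On general minimax theorems. *Pacific Journal of Mathematics*, 8:171–176.

Talagrand, M. (1996). How much are increasing sets positively correlated? *Combinatorica*, 16:243–258.

Yannakakis, M. (1991). Expressing combinatorial optimization problems by linear programs. *Journal of Computer and System Sciences*, 43:441–466.
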